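\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\stat}{\mathrm{STAT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cube}{\{0,1\}^n}

\title{Subexponential Algorithms for Learning Intersections of\\ Polynomial Threshold Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

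\begin{document}
\maketitle

\begin{abstract}
We consider distribution-free PAC learning of intersections, and more generally
arbitrary Boolean functions, of $k$ polynomial threshold functions of degree $t$
over $\cube$, with no restriction on the weights. Subexponential algorithms were
known only for $t=1$. We give an algorithm with running time
$2^{\tilde O(n^{1-1/(kt+1)})}$ for all constants $k$ and $t$. It is the first
$2^{o(n)}$-time learner even for the intersection of two quadratic threshold
functions. For $t=1$, where the known algorithms have exponent $\sqrt n$, we show
that the Statistical Query (SQ) complexity is $2^{\tilde O(n^{(k-1)/(2k-1)})}$.
For intersections of two halfspaces this is $2^{\tilde O(n^{1/3})}$. The SQ bound
concerns the number and tolerance of the queries, not the running time.
\end{abstract}

\section{Introduction}

A polynomial threshold function (PTF) of degree $t$ over $\cube$ is the sign of a
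real polynomial of degree at most $t$. For $t=1$ it is a halfspace. A single PTF
can be learned in Valiant's PAC model~\cite{Val84} in time $n^{O(t)}$ by linear
programming~\cite{BEHW89}. The intersection of two PTFs appears to be much harder,
because a negative example does not reveal which constraint it violates. This
paper concerns the class
\[
\C_{k,t}=\big\{F(\sign\, p_1,\dots,\sign\, p_k)\ :\
F:\{\pm1\}^k\to\{\pm1\},\ \deg p_i\le t\big\}\;.
\]
For constant $k$ and $t$, these are the semialgebraic concepts of constant
description complexity. We assume nothing about the coefficients of the $p_i$ or
about the distribution of the examples.

\begin{definition}[Distribution-free PAC learning]
An algorithm PAC learns a class $\C$ to error $\eps$ if the following holds for
every $f\in\C$ and every distribution $D$ on $\cube$. Given independent examples
$(x,f(x))$ with $x\sim D$, it outputs with probability at least $9/10$ a hypothesis
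$h$ such that $\pr_{x\sim D}[h(x)\ne f(x)]\le\eps$.
\end{definition}

\noindent The classical tool in this model is to represent the target as the sign
of one low-degree polynomial~\cite{KS04}. Together with rational
approximation~\cite{BRS95}, it handles $\C_{k,t}$ when the $p_i$ have small integer
weights~\cite{KOS04}. It fails for general weights, since an intersection of two
halfspaces can require degree $\Omega(n)$~\cite{She13}.

Several recent algorithms get past such degree barriers. Diakonikolas, Kane and
Ren~\cite{DKR25} agnostically learn disjunctions in time $2^{\tilde O(n^{1/3})}$ by
restricting the domain before running polynomial regression; see
also~\cite{CPS26}. Alman, Patel and Servedio~\cite{APS26} learn functions of $k$
halfspaces over $\R^n$ in time $2^{\sqrt n(\log n)^{O(k)}}$, and Lu~\cite{Lu26}
obtains $2^{O(\sqrt n)}$ for intersections of two. Esfandiari and
Hajiaghayi~\cite{EH26} agnostically learn compositions of halfspaces on the cube in
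time $2^{O(n/\log\log n)}$.

The last three results apply to PTFs by treating each monomial as a variable. This
gives at best the exponent $n^{t/2}$, which for $t=2$ is already no better than
memorizing the truth table. To our knowledge, no $2^{o(n)}$-time algorithm was
known for $\C_{k,t}$ with $k,t\ge2$. We give one for all constants.

\begin{theorem}[Main Result]\label{thm:main}
For all constants $k\ge2$ and $t\ge1$, there is an algorithm that PAC learns
$\C_{k,t}$ to error $\eps$ with sample and computational complexity
$2^{O(n^{1-1/(kt+1)}\log^3n)}\,\poly(1/\eps)$.
\end{theorem}

\noindent For example, intersections of two quadratic threshold functions are
learnable in time $2^{\tilde O(n^{4/5})}$. The algorithm is polynomial regression
with outlier removal, followed by boosting. By writing integers in binary, the
theorem extends to the domain $\{0,\dots,\poly(n)\}^n$ at the price of logarithmic
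factors in the exponent.

For $t=1$, Theorem~\ref{thm:main} is slower than~\cite{APS26}. In that case our
method, with one more conditioning step, goes below the exponent $1/2$ in the
Statistical Query (SQ) model~\cite{Kea98}.

\begin{theorem}[SQ Complexity of Functions of Halfspaces]\label{thm:sq}
For every constant $k\ge2$, there is a distribution-free SQ algorithm that learns
$\C_{k,1}$ to error $\eps$ whose number of queries and inverse tolerance are at most
$2^{O(n^{(k-1)/(2k-1)}\log^2n)}\,\poly(1/\eps)$. For $k=2$ this is
$2^{\tilde O(n^{1/3})}\,\poly(1/\eps)$.
\end{theorem}

\paragraph{Discussion}
In~\cite{DKR25}, restricting the domain improves an exponent of $1/2$ to $1/3$.
Theorem~\ref{thm:main} shows that it can also make regression subexponential for
classes whose threshold degree is linear. Theorem~\ref{thm:sq} rules out an SQ
lower bound on the cube that matches~\cite{APS26}, for every constant $k$. We know
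of no earlier SQ upper bound for these classes with exponent below $1/2$.

Our results have two limitations. First, both theorems are for the realizable
model. They do not settle the questions in~\cite{DKR25} on agnostically learning
disjunctions and halfspaces. Second, the algorithm of Theorem~\ref{thm:sq} has one
step, which uses no labels, that we do not know how to perform in comparable time.

\subsection{Technical Overview}

\paragraph{Sample-Based Learner}
By boosting, it is enough to find a weak hypothesis. We first remove outliers in
the space of degree-$\Delta$ monomials, as in~\cite{BFKV98,DV04}. On the remaining
set, the maximum and the average of $|q|$ are within a factor $n^{O(\Delta)}$ for the
relevant polynomials $q$ of degree $\Delta$. Regression then succeeds if some such
$q$ has large \emph{relative} correlation with the target:
\begin{equation}\label{eq:relative}
|\E[fq]|\ \ge\ \Omega(1)\cdot\E|q|\ >\ 0\;.
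\end{equation}
We construct $q$ in two steps. Both are used only in the analysis.

The first step considers products $p_1^{a_1}\cdots p_k^{a_k}$. The sign of a product
depends only on $a$ modulo $2$. Its absolute value, after normalization, defines a
reweighting $\pi_a$ of the examples. Suppose that we can find one exponent vector in
each parity class such that all $2^k$ reweightings are close. Then the Fourier
expansion of $F$ shows that one of these products satisfies~\eqref{eq:relative}.

If each $|p_i|$ varies by a factor $2^G$, then adjacent exponent vectors are only
guaranteed to work at degree about $G$. This is useless, as $G$ can be of order $n$
even for halfspaces. However, $\pi_a$ changes much more slowly along a ray through
the origin than across it, and a random ray passes close to every parity class.
This reduces the degree to about $G^{k/(k+1)}$.

For PTFs of degree $t$, the value of $G$ can be of order $n^t$~\cite{Pod09}, so this
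saving is not enough. The second step reduces $G$ to slightly more than $n$. We
construct a \emph{mask}: an integer polynomial of degree $\tilde O(j)$ on whose support
each $\log|p_i|$ varies by only $\tilde O(j(n/j)^t)$. The point is that, on any subset
of the cube, the polynomials of degree $j+t$ have at most $O((n/j)^t)$ times as many
dimensions as those of degree $j$. Hence the multiples of $p_i$ make up a noticeable
fraction of the larger space. If $p_i$ is far smaller on one set than on another, a
pigeonhole argument then produces a polynomial that vanishes exactly on one of the
two sets. Balancing $j$ against $G^{k/(k+1)}$ gives $j=n^{kt/(kt+1)}$.

\paragraph{SQ Learner}
For halfspaces we make $G$ smaller than $n$. We want every affine function that is
tiny on a sizable set to be close to one that vanishes there, since the latter can
serve as a mask. When this fails, conditioning on that set divides a certain lattice
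index by about $2^G$. The index starts at $2^{\tilde O(n)}$, so this happens
$\tilde O(n/G)$ times. This follows the pattern of~\cite{DKR25}, with the logarithm of
the index in place of the number of remaining coordinates. A sharper use of the
first step then gives degree $\tilde O(G^{(k-1)/k})$. For $k=2$ the total exponent is
about $n/G+\sqrt G$, which is $n^{1/3}$ at $G=n^{2/3}$.

\paragraph{Organization}
Section~\ref{sec:prelims} collects notation and three standard facts.
Sections~\ref{sec:sample} and~\ref{sec:sq} give the weak learners for
Theorems~\ref{thm:main} and~\ref{thm:sq}. The boosting arguments are in
Appendix~\ref{app:boost}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
Labels are in $\{\pm1\}$, $\sign(0)=1$, and $\log$ has base two. Implied constants
may depend on $k$ and $t$, and $n$ is large in terms of them. We regard polynomials as
functions on $\cube$ and write them in multilinear form. An \emph{integer polynomial}
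has integer coefficients. We write $\|p\|_1$ for the sum of the absolute values of
the coefficients, and $\|p\|_A=\max_{x\in A}|p(x)|$. Thus $\|p\|_A\le\|p\|_1$ and
$\|pq\|_1\le\|p\|_1\|q\|_1$. The vector $\phi_m(x)$ lists the monomials of degree at
most $m$ at $x$. Its entries are $0$ or $1$, and there are at most
$N_m:=(n+1)^m$ of them. For a distribution $\mu$, we write $\mu_A$ for $\mu$
conditioned on $A$.

\begin{fact}[\cite{MTT61}]\label{fct:weights}
Every degree-$t$ PTF on $\cube$ is the sign of an integer polynomial $p$ of degree at
most $t$ that has no zero on $\cube$ and satisfies $\log\|p\|_1=O(n^t\log n)$.
\end{fact}

\noindent This is the usual weight bound for halfspaces, applied to $\phi_t(x)$. We
always represent the target by such polynomials.

\paragraph{Polynomials on Subsets of the Cube}
For $S\subseteq\cube$, let $r_m(S)$ be the dimension of the span of $\phi_m(S)$.
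Equivalently, it is the dimension of the space of functions on $S$ given by
polynomials of degree at most $m$. Such a function is determined by its values at
$r_m(S)$ suitably chosen points of $S$. The following growth bound for Hilbert
functions is standard; see, e.g.,~\cite{NW15}.

\begin{fact}\label{fct:growth}
For every $S\subseteq\cube$ and $j\ge1$, we have $r_{j+t}(S)\le(1+n/j)^t\,r_j(S)$.
\end{fact}
\begin{proof}
Order the sets $I\subseteq[n]$ by size, breaking ties by $\sum_{i\in I}2^i$. Call $I$
standard if the monomial $x^I$, as a function on $S$, is not spanned by earlier
monomials. Then $r_m(S)$ counts the standard sets of size at most $m$. If $J$
precedes $I$ and $i\notin I$, then $J\cup\{i\}$ precedes $I\cup\{i\}$. Multiplying a
linear relation by $x_i$ therefore shows that supersets of nonstandard sets are
nonstandard. Let $s_m$ be the number of standard sets of size $m$. Double counting
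gives $(m+1)s_{m+1}\le ns_m$, so $r_{m+1}(S)\le(1+n/(m+1))\,r_m(S)$. Apply this $t$
times.
\end{proof}

\noindent We also need a form of Siegel's lemma~\cite{Sie29}.

\begin{fact}\label{fct:siegel}
Let $T\subseteq S\subseteq\cube$, and let $\ell$ be a positive integer with
$\ell\,(r_m(S)-r_m(T))>r_m(T)\log N_m$. Then some integer polynomial $M$ of degree at
most $m$, with $\|M\|_1\le2^\ell N_m$, vanishes on $T$ but not on all of $S$.
\end{fact}
\begin{proof}
Take $r_m(S)$ monomials of degree at most $m$ that are independent on $S$, and form
all $2^{\ell r_m(S)}$ combinations with coefficients in $\{0,\dots,2^\ell-1\}$. Their
values are integers in $[0,2^\ell N_m)$. Hence they have at most
$(2^\ell N_m)^{r_m(T)}<2^{\ell r_m(S)}$ distinct restrictions to $T$. Let $M$ be the
difference of two with the same restriction.
\end{proof}

\section{Sample-based Learner}\label{sec:sample}

Theorem~\ref{thm:main} follows by boosting the weak learner below on a fixed sample
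(see Appendix~\ref{app:boost}).

\begin{theorem}[Weak Learner]\label{thm:weak}
There are $\Delta=O(n^{kt/(kt+1)}\log^2n)$ and an algorithm with the following
guarantee. Its input is a list of points labeled by some $f\in\C_{k,t}$ and a rational
distribution $D$ on these points. In time polynomial in $N_\Delta$ and the input
length, it outputs a hypothesis $h$ with $\E_D[fh]\ge N_\Delta^{-2}$. The hypothesis
is a Boolean function of two PTFs of degree at most $2\Delta$.
\end{theorem}

We first construct the masks, then find a product with large relative correlation,
and finally give the algorithm.

\subsection{Masks}

Fix an integer $1\le j\le n$, and set
\begin{equation}\label{eq:ell}
\Lambda=N_{j+t}\;,\qquad \rho=(1+n/j)^t\;,\qquad
\ell=\lceil12\rho\log\Lambda\rceil\;.
\end{equation}

\begin{lemma}[A Large Gap Forces Exact Zeros]\label{lem:gap}
Let $p$ be a real polynomial of degree at most $t$ with no zero on $S\subseteq\cube$.
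Let $S^-,S^+\subseteq S$ be nonempty, with
$\min_{S^+}|p|\ge2^{2\ell}\max_{S^-}|p|$. Then there is an integer polynomial $M$ of
degree at most $j+t$, with $\|M\|_1\le2^{2\ell}$, that vanishes on all of $S^-$ or on
all of $S^+$, but not on all of $S$.
\end{lemma}
\begin{proof}
Let $r=r_j(S)$ and $r'=r_{j+t}(S)$. By Fact~\ref{fct:growth}, $r'\le\rho r$. Put
$r^+=r_j(S^+)$ and $e=r'-r_{j+t}(S^-)$.

If $r^+\le r/2$, apply Fact~\ref{fct:siegel} with $T=S^+$ and $m=j$. If $e\ge r/4$,
apply it with $T=S^-$ and $m=j+t$, which is allowed because
$\ell e\ge3\rho r\log\Lambda>r'\log\Lambda$. In both cases
$\|M\|_1\le2^\ell\Lambda\le2^{2\ell}$. It remains to rule out the case that $r^+>r/2$
and $e<r/4$.

Rescale $p$ so that $\min_{S^+}|p|=2\Lambda$. Choose $B\subseteq S^-$ of size $r'-e$
and $E\subseteq S$ of size $e$ such that $\phi_{j+t}(B\cup E)$ is a basis of the span
of $\phi_{j+t}(S)$. Take $r^+$ monomials of degree at most $j$ that are independent on
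$S^+$. Let $U$ be the set of their $2^{\ell r^+}$ combinations with coefficients in
$\{0,\dots,2^\ell-1\}$. For $u\in U$, obtain $M_u$ by rounding each coefficient of $pu$
to a nearest integer. Then $M_u$ has degree at most $j+t$, and
\begin{equation}\label{eq:round}
|M_u(x)-p(x)u(x)|\le\Lambda/2\qquad\text{for all }x\in\cube\;.
\end{equation}

We count the possible values of $M_u$ on $B\cup E$. For $x\in B$ we have
$|p(x)u(x)|\le2\Lambda2^{-2\ell}\cdot2^\ell\Lambda\le\Lambda/2$. So the integer
$M_u(x)$ has at most $2\Lambda+1\le\Lambda^3$ possible values. For $x\in E$, there are
at most $2^\ell\Lambda$ values of $u(x)$, and each leaves at most $\Lambda+1$ values of
$M_u(x)$. This is at most $2^\ell\Lambda^3$ in total. The logarithm of the number of
restrictions of the $M_u$ to $B\cup E$ is thus at most
\[
\ell e+3r'\log\Lambda\ <\ \ell r/4+3\rho r\log\Lambda\ \le\ \ell r/2\ <\ \log|U|\;.
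\]
Hence there are distinct $u,u'\in U$ for which $M_u$ and $M_{u'}$ agree on $B\cup E$,
and therefore on $S$. By~\eqref{eq:round}, $|p\,(u-u')|\le\Lambda$ on $S$. But $u-u'$
is a nonzero integer at some point of $S^+$, where $|p|\ge2\Lambda$. This is a
contradiction.
\end{proof}

\begin{lemma}[Existence of Masks]\label{lem:mask}
Let $A\subseteq\cube$ be nonempty, and let $p_1,\dots,p_k$ be as in
Fact~\ref{fct:weights}. There is an integer polynomial $M$ of degree $O(j\log n)$, with
$\log\|M\|_1=O(\ell\log n)$, such that $S=\{x\in A:M(x)\ne0\}$ is nonempty and
$\max_S|p_i|\le2^{6\ell}\min_S|p_i|$ for every $i$.
\end{lemma}
\begin{proof}
Start with $M=1$ and $S=A$. Suppose that, for some $i$, the smallest interval containing
the values of $\log|p_i|$ on $S$ has length $L>6\ell$. Let $S^-$ and $S^+$ be the points
whose values lie in the bottom and top thirds of this interval. Multiply $M$ by the
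polynomial from Lemma~\ref{lem:gap}. The new set $S$ is nonempty, and $\log|p_i|$ varies
by at most $2L/3$ on it. The ranges of the other polynomials do not grow. Initially
each range has length $O(n^t\log n)$, so the process stops after $O(\log n)$ steps.
\end{proof}

\subsection{A Product with Large Relative Correlation}

For functions $P_1,\dots,P_k$ and an integer vector $a$, write
$P^a=\prod_iP_i^{a_i}$. We state the next lemma in a form that also serves
Section~\ref{sec:sq}.

\begin{lemma}[Correlated Product]\label{lem:product}
For each $k\ge2$ there is a constant $C_k$ with the following property. Let $\omega$ be
a distribution on a finite set $S$, let $P_1,\dots,P_k:S\to\R\setminus\{0\}$, and put
$u(x)=(\ln|P_i(x)|)_{i\le k}$. Let $d\ge2$ be an integer, and let $d\le H\le G$ satisfy
$d^{k+1}\ge C_kHG^{k-1}$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\omega(x)\ge e^{-H}$ for every $x\in S$, and
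\item $|\max_{x\in S}\theta\cdot u(x)|\le G$ for every $\theta\in[1,14]^k$.
\end{enumerate}
Then for every $f=F(\sign\,P_1,\dots,\sign\,P_k)$ with $F:\{\pm1\}^k\to\{\pm1\}$, there
is $a\in\{1,\dots,15d\}^k$ such that $|\E_\omega[fP^a]|\ge2^{-k}\,\E_\omega|P^a|$.
\end{lemma}
\begin{proof}
For $\theta\in\R^k$ define
\[
\psi(\theta)=\ln\E_\omega[e^{\theta\cdot u}]\;,\qquad
\pi_\theta(x)=\omega(x)e^{\theta\cdot u(x)-\psi(\theta)}\;,\qquad
\psi_\infty(\theta)=\max_{x\in S}\theta\cdot u(x)\;.
\]
The function $\psi$ is smooth and convex, and $\psi_\infty$ is positively homogeneous.
By (i), $\psi_\infty-H\le\psi\le\psi_\infty$. With (ii), this gives $|\psi|\le2dG$ on
$[d,14d]^k$.

Define $\eta>0$ by $6k2^k\eta^2=2^{-2k-1}$, and set
\[
\sigma=\eta\sqrt{d/G}\le1\;,\qquad R=\eta d/\sqrt H\le\sqrt d\;.
\]
We have $R\sigma^{k-1}\ge\eta^k\sqrt{C_k}$. Choose $C_k$ so that
$R\sigma^{k-1}>2(4k)^k$. In particular, $R\ge k$ and $R/d\le1/R\le\sigma/2$.

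Draw $s\in[2d,3d]$, $\alpha\in[1,3]^{k-1}$ and $\beta\in[0,2]^{k-1}$ uniformly and
independently. Put
\[
w=(\alpha+\beta/s,\ 1)\in\R^k\;,\qquad\theta=sw\;.
\]
Let $v_i=\sigma e_i$ for $i<k$, where $e_i$ is the $i$th coordinate vector, and let
$v_k=Rw$. Consider the parallelepiped
$\mathcal B=\{\sum_i\lambda_iv_i:|\lambda_i|\le1/k\}$. We show that, for some outcome,
the reweighting is nearly constant on $\theta+\mathcal B$ and this set meets every
parity class of $\Z^k$.

\medskip\noindent\emph{Step 1: the reweighting is nearly constant.}
Write $Q(v)=\psi(\theta+v)+\psi(\theta-v)-2\psi(\theta)\ge0$. For a smooth convex
function $\varphi$ of one variable and $b>0$,
\begin{equation}\label{eq:convex}
\int_{y_0}^{y_1}\big(\varphi(y+b)+\varphi(y-b)-2\varphi(y)\big)\,dy
\ \le\ b^2\big(\varphi'(y_1+b)-\varphi'(y_0-b)\big)\;,
\end{equation}
because the integrand equals $\int_{-b}^b(b-|z|)\varphi''(y+z)\,dz$.

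Suppose first that $(s,w_1,\dots,w_{k-1})$ is uniform on $[2d,3d]\times[1,4]^{k-1}$.
For $i<k$, fix everything except $w_i$. Then $\theta_i$ is uniform on
$[s,4s]\subseteq[2d,12d]$. Convexity and the bound $|\psi|\le2dG$ give
$|\partial_i\psi|\le8G$ whenever the $i$th coordinate lies in $[3d/2,13d]$.
By~\eqref{eq:convex},
\[
\E\,Q(v_i)\le16G\sigma^2/(3s)\le3\eta^2\;.
\]
For $i=k$, fix $w$ and let $\varphi(y)=\psi(yw)-y\psi_\infty(w)$. On $[0,\infty)$ this
function is convex with values in $[-H,0]$, so $-H/y\le\varphi'(y)\le0$.
By~\eqref{eq:convex} and $R\le d$, we get $\E\,Q(v_k)\le R^2H/d^2=\eta^2$.

The actual density of $(s,w_1,\dots,w_{k-1})$ is at most $(3/2)^{k-1}\le2^k$ times this
uniform density. Hence $\E\sum_iQ(v_i)\le3k2^k\eta^2$. By Markov's inequality, with
probability at least $1/2$,
\begin{equation}\label{eq:smallQ}
\textstyle\sum_iQ(v_i)\le2^{-2k-1}\;.
\end{equation}
The function
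$v\mapsto\KL(\pi_\theta\|\pi_{\theta+v})=\psi(\theta+v)-\psi(\theta)-\nabla\psi(\theta)\cdot v$
is convex and nonnegative, and its values at $v_i$ and $-v_i$ add up to $Q(v_i)$. The
set $\mathcal B$ lies in the convex hull of the vectors $\pm v_i$.
So~\eqref{eq:smallQ} and Pinsker's inequality imply
\begin{equation}\label{eq:close}
\textstyle\sum_{x}|\pi_\theta(x)-\pi_{\theta+v}(x)|\le2^{-k}
\qquad\text{for all }v\in\mathcal B\;.
\end{equation}

\medskip\noindent\emph{Step 2: every parity class is met.}
Fix $s$ and $c=(c',c_k)\in\{0,1\}^{k-1}\times\{0,1\}$. At least $R/(2k)$ integers $z$
satisfy $|z-s|\le R/k$ and $z\equiv c_k\pmod2$. For distinct integers $z$, the points
$z\alpha+\beta$ are uniform and pairwise independent in $(\R/2\Z)^{k-1}$. Each is within
$\ell_\infty$ distance $\sigma/(2k)$ of $c'$ with probability $(\sigma/(2k))^{k-1}$. By
Chebyshev's inequality, the probability that none of them is this close is at most
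$(2k)^k/(R\sigma^{k-1})<2^{-k-1}$.

Suppose that $z\alpha+\beta$ is within $\sigma/(2k)$ of $a'\in c'+2\Z^{k-1}$. The first
$k-1$ coordinates of $zw$ differ from $z\alpha+\beta$ by $(z/s-1)\beta$, whose entries
have absolute value at most $R/(kd)\le\sigma/(2k)$. Thus $a^c=(a',z)$ lies in
$\theta+\mathcal B$ and is congruent to $c$ modulo $2$. Since $3d/2\le z\le7d/2$, its
entries lie in $[1,15d]$. By a union bound, with probability greater than $1/2$ such a
vector $a^c$ exists for every $c$. Fix an outcome for which this
and~\eqref{eq:smallQ} both hold.

\medskip\noindent\emph{Step 3: one parity class correlates.}
Let $\chi_c=\prod_i(\sign\,P_i)^{c_i}$. Then $f=\sum_c\hat F(c)\chi_c$, and
$\sum_c|\hat F(c)|\le2^{k/2}$ by Parseval's identity. Since $\E_{\pi_\theta}[f^2]=1$,
some $c$ has $|\E_{\pi_\theta}[f\chi_c]|\ge2^{-k/2}$. For $a=a^c$ we have
$\sign\,P^a=\chi_c$. By~\eqref{eq:close},
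\[
\frac{|\E_\omega[fP^a]|}{\E_\omega|P^a|}=|\E_{\pi_a}[f\chi_c]|
\ge2^{-k/2}-2^{-k}\ge2^{-k}\;.\qedhere
\]
\end{proof}

Combining the two lemmas gives the structural result behind our algorithm.

\begin{proposition}\label{prop:structure}
There is $\Delta=O(n^{kt/(kt+1)}\log^2n)$ such that the following holds. Let
$f\in\C_{k,t}$, let $D$ be a distribution on $\cube$, and let $A$ be a nonempty set with
$D(x)\ge4^{-n}$ for all $x\in A$. Then some integer polynomial $q$ of degree at most
$\Delta$, with $\log\|q\|_1\le n^{t+2}$, satisfies
\[
|\E_D[\Ind_Afq]|\ \ge\ 2^{-k}\,\E_D[\Ind_A|q|]\ >\ 0\;.
\]
\end{proposition}
\begin{proof}
Take $j=\lceil n^{kt/(kt+1)}\rceil$ in~\eqref{eq:ell}. Then $\ell\ge n$ and
$\ell=O(n^{(k+1)t/(kt+1)}\log n)$. Let $M$ and $S$ be given by Lemma~\ref{lem:mask}. On
$S$, let $\omega(x)$ be proportional to $D(x)M(x)^2$, and let $P_i=p_i/\min_S|p_i|$.

Since $M$ takes nonzero integer values on $S$, we have $\omega(x)\ge4^{-n}/\|M\|_1^2$.
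Also $0\le\ln|P_i|\le6\ell$ on $S$. So conditions (i) and (ii) of
Lemma~\ref{lem:product} hold with $H=G=\Theta(\ell\log n)$. Take
\[
d=\lceil(C_kG^k)^{1/(k+1)}\rceil=O(n^{kt/(kt+1)}\log^2n)\;,
\]
which is at most $G$ for large $n$. Let $a$ be given by that lemma, and put
$q=M^2\prod_ip_i^{a_i}$. This polynomial is nonzero on $S$ and zero on $A\setminus S$, so
the required inequalities follow. Its degree is $O(j\log n+d)$, and
$\log\|q\|_1=O(\ell\log n+dn^t\log n)\le n^{t+2}$.
\end{proof}

This is consistent with the threshold degree lower bound of~\cite{She13}. It shows that
a distribution witnessing that bound must give some points a positive probability below
$4^{-n}$. A learner can ignore such points.

\subsection{The Algorithm}

Algorithm~\ref{alg:weak} uses the value of $\Delta$ from
Proposition~\ref{prop:structure}. We abbreviate $\phi=\phi_\Delta$ and $N=N_\Delta$.

\begin{algorithm}[ht]
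\caption{Weak Learning of Functions of PTFs}\label{alg:weak}
\textbf{Input:} A distribution $D$ on a list of points labeled by $f\in\C_{k,t}$.

\textbf{Output:} A hypothesis $h$ with $\E_D[fh]\ge N^{-2}$.
\begin{algorithmic}[1]
\State Set $\lambda\gets4^{-n-n^{t+2}}$, $\Gamma\gets\lceil4N\ln(2N/\lambda)\rceil$ and
$A\gets\{x:D(x)\ge4^{-n}\}$.
\State Throughout, let $\Sigma=\lambda I+\E_D[\Ind_A\phi\phi^\top]$ for the current set $A$.
\While{some $x\in A$ has $\phi(x)^\top\Sigma^{-1}\phi(x)>\Gamma$}
\State Remove $x$ from $A$.
\EndWhile
\State Set $v\gets\E_D[\Ind_Af\phi]$.
\State Let $\hat q(x)=v^\top\Sigma^{-1}\phi(x)$ if
$\phi(x)^\top\Sigma^{-1}\phi(x)\le\Gamma$, and $\hat q(x)=0$ otherwise.
\State \Return $h=\sign(\hat q-z)$ for the threshold $z$ that maximizes $\E_D[fh]$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The algorithm performs polynomially many steps of exact rational linear algebra. Its
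output depends only on the signs of $\Gamma-\phi^\top\Sigma^{-1}\phi$ and
$v^\top\Sigma^{-1}\phi-z$. This gives the running time and the form of $h$.

We first check that $A$ remains nonempty. Removing $x$ multiplies $\det\Sigma$ by
\[
1-D(x)\,\phi(x)^\top\Sigma^{-1}\phi(x)\le e^{-\Gamma D(x)}\;.
\]
The eigenvalues of $\Sigma$ always lie in $[\lambda,2N]$, so the loop removes mass at most
$N\ln(2N/\lambda)/\Gamma\le1/4$. The points excluded at the start have total mass at most
$2^{-n}$. From now on, $A$ and $\Sigma$ denote their final values.

Let $q=c^\top\phi$ be given by Proposition~\ref{prop:structure}, and put
$V=\E_D[\Ind_Aq^2]$. As $q$ is a nonzero integer somewhere on $A$, we have
$V\ge4^{-n}\ge\lambda\|c\|_2^2$. Hence $c^\top\Sigma c\le2V$. By Cauchy--Schwarz and the
stopping condition, $\|q\|_A\le\sqrt{2\Gamma V}$. Therefore
\[
|v^\top c|\ \ge\ 2^{-k}\,\E_D[\Ind_A|q|]\ \ge\ 2^{-k}\,V/\|q\|_A
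\ \ge\ 2^{-k}\sqrt{V/(2\Gamma)}\;.
\]
Let $\nu=(v^\top\Sigma^{-1}v)^{1/2}$. By Cauchy--Schwarz again,
$\nu\ge|v^\top c|/\sqrt{2V}\ge2^{-k-1}/\sqrt\Gamma$.

We have $|\hat q|\le\nu\sqrt\Gamma$ everywhere, and $\E_D[\Ind_Af\hat q]=\nu^2$. The matrix
$\Sigma$ only decreases during the loop, so $\hat q$ is zero at every point that the loop
removed. For $z$ uniform in $[-\nu\sqrt\Gamma,\nu\sqrt\Gamma]$, it follows that
\[
\E_z\,\E_D[f\,\sign(\hat q-z)]=\frac{\E_D[f\hat q]}{\nu\sqrt\Gamma}
\ \ge\ \frac{\nu}{\sqrt\Gamma}-2^{-n}\ \ge\ \frac{2^{-k-1}}{\Gamma}-2^{-n}\;.
\]
Since $\Gamma=O(Nn^{t+2})$ and $n^{\omega(1)}\le N\le2^{o(n)}$, this is at least $N^{-2}$.
\end{proof}

\section{Statistical Query Learner}\label{sec:sq}

We now turn to halfspaces, so $t=1$ in this section.

\begin{definition}[SQ Model~\cite{Kea98}]
Given a function $\xi:\cube\times\{\pm1\}\to[-1,1]$, the oracle $\stat(\tau)$ returns an
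arbitrary number within $\tau$ of $\E_{x\sim D}[\xi(x,f(x))]$. The parameter $\tau$ is the
tolerance. A distribution-free SQ algorithm has no access to $f$ or $D$ other than
adaptive calls to this oracle.
\end{definition}

\noindent Throughout the section we use the parameters
\[
K=n^{(k-1)/(2k-1)}\;,\qquad g=n/K\;,\qquad\delta=N_{42k}^{-3}/k\;.
\]
Note that $g^{k-1}=K^k$, that $K\log^2n=o(g)$, and that $\delta=n^{-O(1)}$. As before, a
weak learner suffices.

\begin{theorem}[Weak SQ Learner]\label{thm:weak-sq}
For some $\tau=2^{-O(K\log^2n)}$, there is an algorithm that, for every $f\in\C_{k,1}$
and every $D$, makes $2^{O(K\log^2n)}$ queries to $\stat(\tau)$ and outputs
$\xi:\cube\to[-1,1]$ with $\E_D[f\xi]\ge\tau$.
\end{theorem}

The learner maintains an explicit guess $\mu$ for $D$ and improves it by multiplicative
weights, a standard device in the SQ model (see, e.g.,~\cite{Fel17}). It restricts the
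domain to a set of the following kind.

\begin{definition}[Regular Set]\label{def:regular}
A nonempty set $A$ is \emph{regular} for a fully supported distribution $\mu$ if:
\begin{enumerate}[label=(R\arabic*)]
\item For every $m\ge1$ and every polynomial $q$ of degree at most $m$, the points where
$|q|\ge\|q\|_A/(2N_m)$ have $\mu_A$-measure at least $N_m^{-3}$.
\item For every $B\subseteq A$ with $\mu_A(B)\ge\delta$, every affine function $p$ agrees
on $B$ with an affine function $\tilde p$ such that $\|\tilde p\|_A\le N_12^g\|p\|_B$.
\end{enumerate}
\end{definition}

We find regular sets using a potential. For nonempty $A$, let $L_A$ be the lattice of
integer vectors in the span of $\phi_m(A)$. Any $r_m(A)$ independent vectors of
$\phi_m(A)$ generate a sublattice of finite index in $L_A$. Let $2^{\Phi_m(A)}$ be the
largest such index.

\begin{lemma}\label{lem:potential}
We have $0\le\Phi_m(A)\le N_m\log N_m$. If $\emptyset\ne B\subseteq A$, then
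$\Phi_m(B)\le\Phi_m(A)$. Moreover, every polynomial $p$ of degree at most $m$ agrees on
$B$ with a polynomial $\tilde p$ of degree at most $m$ such that
\[
\|\tilde p\|_A\le N_m\,2^{\Phi_m(A)-\Phi_m(B)}\,\|p\|_B\;.
\]
\end{lemma}
\begin{proof}
An index is a ratio of covolumes, and a lattice of integer vectors has covolume at least
one. The first claim thus follows from Hadamard's inequality.

Let $v_1,\dots,v_r\in\phi_m(B)$ attain $\Phi_m(B)$. Extend them by vectors of $\phi_m(A)$
to a basis $v_1,\dots,v_{r'}$ of the span of $\phi_m(A)$. Since $L_B$ is the intersection
of $L_A$ with a subspace, a basis of $L_B$ extends to a basis of $L_A$. In this lattice
basis, $(v_1,\dots,v_{r'})$ is a nonsingular block triangular integer matrix, so its
determinant has absolute value at least $2^{\Phi_m(B)}$. This proves
$\Phi_m(B)\le\Phi_m(A)$.

Replacing one $v_i$ by $\phi_m(x)$, for $x\in A$, gives a determinant of absolute value at
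most $2^{\Phi_m(A)}$. By Cramer's rule, the coordinates of $\phi_m(x)$ in the basis
$v_1,\dots,v_{r'}$ are at most $2^{\Phi_m(A)-\Phi_m(B)}$ in absolute value. View
polynomials as linear functionals of $\phi_m(x)$. Let $\tilde p$ agree with $p$ on
$v_1,\dots,v_r$ and vanish on the remaining $v_i$. It has the stated properties.
\end{proof}

\begin{lemma}[Large Regular Sets]\label{lem:regular}
Every fully supported distribution $\mu$ on $\cube$ has a regular set $A$ with
$\mu(A)\ge2^{-O(K\log^2n)}$.
\end{lemma}
\begin{proof}
Start with $A_0=\cube$. As long as some $B\subseteq A_0$ has
$\mu(B)\ge(\delta/2)\mu(A_0)$ and $\Phi_1(B)<\Phi_1(A_0)-g$, replace $A_0$ by $B$. This
happens $O(n\log n/g)=O(K\log n)$ times, so in the end $\mu(A_0)\ge2^{-O(K\log^2n)}$.

Next, start with $A=A_0$. As long as some $m$ and $q$ violate (R1), replace $A$ by
$B=\{x\in A:|q(x)|<\|q\|_A/(2N_m)\}$. We claim that this decreases $r_m+\Phi_m$ by at
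least one. Neither term increases, so we may assume $r_m(B)=r_m(A)$. Then the polynomial
$\tilde q$ from Lemma~\ref{lem:potential} equals $q$ on $A$, and that lemma gives
$\Phi_m(A)-\Phi_m(B)\ge1$.

Since $r_m+\Phi_m\le N_m^2$, at most $N_m^2$ steps use a given $m$. Each removes less than
an $N_m^{-3}$ fraction of the current mass. The total fraction removed is at most
$\sum_{m\ge1}1/N_m\le1/2$. The final set satisfies (R1) and $\mu(A)\ge\mu(A_0)/2$.

Finally, if $B\subseteq A$ has $\mu_A(B)\ge\delta$, then $\mu(B)\ge(\delta/2)\mu(A_0)$,
and hence $\Phi_1(A_0)-\Phi_1(B)\le g$. Lemma~\ref{lem:potential}, applied to
$B\subseteq A_0$, gives (R2).
\end{proof}

On a regular set, affine functions suffice as masks.

\begin{lemma}[Affine Masks]\label{lem:affine}
Let $A$ be regular for $\mu$, and let $p_1,\dots,p_k$ be affine functions with no zero on
$A$. There are polynomials $P_1,\dots,P_k$ of degree at most $3$ with the following
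properties, where $S=\{x\in A:\prod_iP_i(x)\ne0\}$.
\begin{enumerate}[label=(\alph*)]
\item On $S$, $\sign\,P_i=\sign\,p_i$ for every $i$.
\item $\|\prod_iP_i\|_A\ge4^{-k}$.
\item $\sum_i\theta_i\ln|P_i(x)|\le O(g)$ for all $x\in S$ and $\theta\in[1,14]^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_0$ maximize $\prod_i|p_i|$ on $A$. Rescale by positive constants so that
$|p_i(x_0)|=1$ for all $i$. Let $\kappa=2^{-g}/(2N_1)$ and
$B_i=\{x\in A:|p_i(x)|<\kappa\}$. If $\mu_A(B_i)\ge\delta$, then (R2) gives an affine
$\tilde p_i$ that equals $p_i$ on $B_i$ and has $\|\tilde p_i\|_A\le1/2$. Otherwise, put
$\tilde p_i=0$. Define $P_i=p_i\,(p_i-\tilde p_i)^2$. Property (a) is immediate, and (b)
holds because $|P_i(x_0)|\ge1/4$.

Let $Z$ be the union of those $B_i$ with $\mu_A(B_i)<\delta$, so that
$\mu_A(Z)<N_{42k}^{-3}$. A point $x\in S\setminus Z$ lies in no $B_i$. Since
$\prod_i|p_i(x)|\le1$, it has $|p_i(x)|\le\kappa^{-(k-1)}$, and so $|P_i(x)|\le2^{O(g)}$,
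for every $i$.

Now let $\theta\in\{1,14\}^k$. The polynomial $P^\theta$ has degree at most $42k$. It
vanishes on $A\setminus S$, so $|P^\theta|\le2^{O(g)}$ on $A\setminus Z$. By (R1),
$|P^\theta|$ is at least $\|P^\theta\|_A/(2N_{42k})$ at some point of $A\setminus Z$.
Hence $\|P^\theta\|_A\le2^{O(g)}$. This proves (c) at the vertices of $[1,14]^k$, and the
general case follows by linearity in $\theta$.
\end{proof}

Set $d=\lceil K\log n\rceil$ and $\Delta=45kd$. For a set $A$, let $V_A$ be the space of
functions $\Ind_Aq$ with $\deg q\le2\Delta$, and let $r\le N_{2\Delta}$ be its dimension.
Choose $z_1,\dots,z_r\in A$ to maximize the absolute determinant of a fixed basis of $V_A$
evaluated at these points. By Cramer's rule, the corresponding \emph{interpolation basis}
$\xi_1,\dots,\xi_r$ satisfies $|\xi_i|\le1$, and
\begin{equation}\label{eq:interp}
\textstyle\Ind_Aq=\sum_iq(z_i)\,\xi_i\qquad\text{whenever }\deg q\le2\Delta\;.
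\end{equation}
Let $\mu_0=2^{-O(K\log^2n)}$ be the lower bound in Lemma~\ref{lem:regular}, and put
\[
\zeta=\mu_0/(8N_\Delta^5)\;,\qquad\tau=2^{-k-3}\zeta/N_{2\Delta}\;.
\]
Both are $2^{-O(K\log^2n)}$.

\begin{algorithm}[ht]
\caption{Weak Learning of Functions of Halfspaces (SQ)}\label{alg:sq}
\textbf{Input:} Access to $\stat(\tau)$ for a target $f\in\C_{k,1}$ and a distribution $D$.

\textbf{Output:} A function $\xi:\cube\to[-1,1]$ with $\E_D[f\xi]\ge\tau$.
\begin{algorithmic}[1]
\State Let $\mu$ be uniform on $\cube$.
\Loop
\State Find a regular set $A$ for $\mu$ with $\mu(A)\ge\mu_0$.
\State Let $\xi_1,\dots,\xi_r$ be an interpolation basis of $V_A$.
\State For each $i$, obtain estimates $b_i$ of $\E_D[f\xi_i]$ and $b_i'$ of $\E_D[\xi_i]$.
\If{some $i$ has $|b_i|\ge2\tau$}
\State \Return $\sign(b_i)\,\xi_i$.
\EndIf
\State Choose $i$ with $|b_i'-\E_\mu[\xi_i]|\ge2\tau$, and let
$\xi=\sign(b_i'-\E_\mu[\xi_i])\,\xi_i$.\label{line:choose}
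\State Replace $\mu$ by the distribution proportional to $\mu(x)e^{\tau\xi(x)}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:weak-sq}]
Any function returned by Algorithm~\ref{alg:sq} has correlation at least $\tau$ with $f$.
In an update we have $\E_D[\xi]-\E_\mu[\xi]\ge\tau$, and Hoeffding's lemma gives
$\ln\E_\mu[e^{\tau\xi}]\le\tau\E_\mu[\xi]+\tau^2/2$. So each update decreases
$\KL(D\|\mu)$ by at least $\tau^2/2$. There are thus at most $2n/\tau^2$ updates, and each
iteration makes at most $2N_{2\Delta}$ queries. It remains to show that the index in
Line~\ref{line:choose} exists.

Suppose that it does not. Then $|\E_D[f\xi_i]|\le3\tau$ and
$|\E_D[\xi_i]-\E_\mu[\xi_i]|\le3\tau$ for every $i$. By Hoeffding's inequality and a union
bound, there is a multiset of $m=O(\log(2r)/\tau^2)$ points whose uniform distribution
$D'$ satisfies the same bounds with $4\tau$. By~\eqref{eq:interp}, every $q$ of degree at
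most $2\Delta$ then has
\begin{equation}\label{eq:fooled}
|\E_{D'}[\Ind_Afq]|\le2^{-k-1}\zeta\|q\|_A\;,\qquad
|\E_{D'}[\Ind_Aq]-\E_\mu[\Ind_Aq]|\le\zeta\|q\|_A\;.
\end{equation}
If $\deg q\le\Delta$, then (R1) gives $\E_\mu[\Ind_Aq^2]\ge2\zeta\|q\|_A^2$. The second
bound in~\eqref{eq:fooled}, applied to $q^2$, yields
$\E_{D'}[\Ind_Aq^2]\ge\zeta\|q\|_A^2$. Therefore
\begin{equation}\label{eq:spread}
\E_{D'}[\Ind_A|q|]\ge\zeta\|q\|_A\qquad\text{whenever }\deg q\le\Delta\;.
\end{equation}

Let $P_1,\dots,P_k$ and $S$ be given by Lemma~\ref{lem:affine} for the halfspaces defining
$f$. Let $S'$ be the part of $S$ in the support of $D'$, and let $u_i=\ln|P_i|$ on $S'$.
By~\eqref{eq:spread} and property (b), some $x_1\in S'$ has
$\sum_iu_i(x_1)\ge\ln(4^{-k}\zeta)\ge-g$. Property (c) with $\theta=(1,\dots,1)+e_i$ now
gives $u_i(x_1)\le O(g)$ for each $i$. Together with the lower bound on the sum, this shows
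$|u_i(x_1)|=O(g)$. Hence condition (ii) of Lemma~\ref{lem:product} holds on $S'$ with
$G=\Theta(g)$: the upper bound is (c), and the lower bound is witnessed by $x_1$.

The distribution $\omega=D'_{S'}$ gives each point mass at least $1/m$. So condition (i)
holds with $H=\Theta(K\log^2n)$, and $d\le H\le G$. Finally,
\[
HG^{k-1}=O(K^{k+1}\log^2n)\;,\qquad d^{k+1}\ge K^{k+1}\log^3n\;,
\]
so Lemma~\ref{lem:product} applies for large $n$. It gives $q=P^a$, of degree at most
$45kd=\Delta$. This polynomial vanishes on $A\setminus S$, because every $a_i\ge1$. By
property (a) and~\eqref{eq:spread},
\[
|\E_{D'}[\Ind_Afq]|\ \ge\ 2^{-k}\,\E_{D'}[\Ind_A|q|]\ \ge\ 2^{-k}\zeta\|q\|_A\ >\ 0\;.
\]
This contradicts the first bound in~\eqref{eq:fooled}.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that every Boolean function of constantly many constant-degree PTFs is
learnable on the cube in time $2^{n^{1-\Omega(1)}}$, and that functions of two halfspaces
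have SQ complexity $2^{\tilde O(n^{1/3})}$. The most immediate question is whether the
second bound can also be achieved in running time. The main obstacle is the first phase of
Lemma~\ref{lem:regular}, which must find a sizable set of points lying very close to a
hyperplane. It would also be interesting to make the exponent in Theorem~\ref{thm:main}
independent of $k$, as it is for halfspaces~\cite{APS26}. Finally, we do not know whether a
single PTF of arbitrary constant degree can be agnostically learned in time $2^{o(n)}$
under all distributions.

\appendix
\section*{Appendix}
\section{Omitted Proofs from Sections~\ref{sec:sample} and~\ref{sec:sq}}\label{app:boost}

We use two standard forms of boosting.

\begin{fact}[\cite{FS97}]\label{fct:boost}
Fix $m$ labeled examples and a rational $\gamma\in(0,1)$. Suppose that, for every
distribution on the examples, a subroutine returns a Boolean hypothesis whose correlation
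with the labels is at least $\gamma$. Start from equal weights, and after each call
multiply the weight of every correctly classified example by $1-\gamma/2$. After
$T=O(\gamma^{-2}\log m)$ calls, the majority vote of the hypotheses is correct on all $m$
examples.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $m$ examples, and apply Fact~\ref{fct:boost} to Algorithm~\ref{alg:weak} with
$\gamma=N_\Delta^{-2}$, where $\Delta$ is as in Theorem~\ref{thm:weak}. All weights are
rationals of bit length $\poly(N_\Delta,\log m)$. The weak hypotheses lie in a class of VC
dimension $O(N_{2\Delta})=O(N_\Delta^2)$. The final hypothesis therefore lies in a class of
VC dimension $O(N_\Delta^2\,T\log T)\le\poly(N_\Delta)\log^2m$, and it is consistent with
the sample. By~\cite{BEHW89}, a consistent hypothesis from a class of VC dimension $v$ has
error at most $\eps$ with probability $9/10$ once $m\ge C(v/\eps)\log(2/\eps)$, for an
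absolute constant $C$. Hence $m=\poly(N_\Delta,1/\eps)$ suffices. The total time is
$\poly(N_\Delta,1/\eps)$, and $\log N_\Delta=O(n^{1-1/(kt+1)}\log^3n)$.
\end{proof}

\begin{fact}[\cite{AD98}]\label{fct:sq-boost}
Suppose that a class has a distribution-free SQ algorithm that makes $q$ queries of
tolerance $\tau$ and returns a Boolean hypothesis with correlation at least $\gamma$. Then
the class is SQ learnable to error $\eps$ with number of queries and inverse tolerance at
most $\poly(q,1/\tau,1/\gamma,1/\eps)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $\xi$ be the output of Algorithm~\ref{alg:sq}. Divide $[-1,1]$ into
$\lceil4/\tau\rceil$ equal intervals, and let $z$ range over their midpoints. The average
of $\sign(\xi(x)-z)$ is within $\tau/2$ of $\xi(x)$ for every $x$. So one of these Boolean
functions has correlation at least $\tau/2$ with $f$. Testing each of them with tolerance
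$\tau/8$ finds one with correlation at least $\tau/4$. The theorem follows from
Theorem~\ref{thm:weak-sq} and Fact~\ref{fct:sq-boost}.
\end{proof}

\end{document}
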